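# On Recognizing Extreme Points of Bisubmodular Polyhedra with O(n log² n) Evaluations per Scale

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ando and Fujishige showed that $O(n^2)$ evaluations of a bisubmodular function on $n$ elements suffice to decide whether a given point is an extreme point of its polyhedron, and to find the signed poset of that point. We give a deterministic recognition algorithm that uses $O(n\log^2 n\log(W+2))$ evaluations when the function is integer-valued and the polyhedron has width at most $W$ in every coordinate. For real-valued functions on a known domain, with possibly unbounded polyhedra, the bound is $O(\min\{n^2,\,nL\log^2 n\})$, where $L$ is the number of binary scales occupied by the positive slacks of the point. Once an extreme point has been recognized, its signed poset is found with $O((n+m)\log n)$ further evaluations for arbitrary real data, where $m$ is the number of edges at the point. We also prove lower bounds $\Omega(n)$ and $\Omega(m)$, so both algorithms are optimal up to logarithmic factors for integral polytopes of polynomially bounded width. For base polytopes of real-valued submodular functions we give an approximate recognition algorithm whose cost is nearly linear in $n$ and logarithmic in the ratio of width to tolerance.

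**Keywords:** bisubmodular polyhedra, extreme points, signed posets, polymatroids, oracle complexity.

## 1. Introduction

Bisubmodular polyhedra go back to the greedy algorithm of F. D. J. Dunstan and D. J. A. Welsh [9] and to the pseudomatroids of R. Chandrasekaran and S. N. Kabadi [7]. They include polymatroids and base polyhedra. The greedy algorithm turns a signed ordering of $n$ elements into an extreme point with $n$ function evaluations. The inverse problem is to decide whether a given point is extreme and, if so, to recover an ordering.

R. E. Bixby, W. H. Cunningham and D. M. Topkis [4] solved the inverse problem for polymatroids with $O(n^2)$ evaluations. K. Ando and S. Fujishige [1] obtained the same bound for bisubmodular polyhedra. Their algorithm also constructs the signed poset of the point, in the sense of V. Reiner [13]. These posets describe adjacency and have been used to enumerate extreme points [12]. We know of no published subquadratic bound for recognition, even for general polymatroids with polynomially bounded integer values.

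The closest recent work concerns one family of functions. If $\rho(S)$ counts the arcs of a digraph that enter $S$, then the origin is an extreme base of $\rho$ exactly when the digraph is acyclic, and the orderings that generate it are the topological orderings. B. Bals, M. Tinca and Y. Nazari [3] find such an ordering with $O(n\sqrt{n\log n})$ evaluations. They also report a nearly linear algorithm of S. Khanna, A. Putterman and J. Song [11], which we know only through their account. We claim no priority for cut functions.

We show that a nearly linear bound holds for every integral bisubmodular polytope of polynomially bounded width. If all coordinate widths are at most $W$, recognition takes
$$O(n\log^2 n\,\log(W+2))$$
evaluations. This is $O(n\log^3 n)$ for $W=n^{O(1)}$, and it is $o(n^2)$ as long as $\log W=o(n/\log^2 n)$. The algorithm is deterministic and does not assume that the given point belongs to the polyhedron. It also applies to real data and unbounded polyhedra with a known domain, at a cost of $O(n\log^2 n)$ evaluations for each binary scale that contains a positive slack.

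Like the algorithms of [1] and [4], ours builds a chain of tight sets one element at a time, but it does not test every remaining element at each step. It uses several known devices. Updating a degree only logarithmically many times during peeling appears in [2], postponing reports until a threshold is crossed is standard in distributed monitoring [8], and locating monotone changes of marginal values by binary search appears in [6]. Our contribution is an amortized analysis that needs no additive structure. Bisubmodularity makes the decrease of a group's slack dominate that of each member, and subadditivity bounds the total decrease that we pay for.

Section 2 fixes the oracle model and collects the facts we use. Section 3.1 describes a data structure for slacks of one scale, and Section 3.2 proves the main result (Theorem 3.4 and Corollary 3.5). Section 3.3 treats approximate recognition for real-valued submodular functions. Section 3.4 constructs the signed poset at a cost governed by the size of its Hasse diagram. Section 3.5 gives lower bounds.

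Our improvement for exact recognition depends on the numerical data. When the slacks occupy $\Omega(n/\log^2 n)$ scales, our bound is $O(n^2)$, as in [1]. We do not settle whether a nearly linear bound holds for all real data.

## 2. Definitions and Preliminaries

### 2.1. Bisubmodular systems and the oracle

Let $V=\{1,\dots,n\}$ with $n\ge2$, and write $[i]=\{1,\dots,i\}$. We regard a *signed set* as a vector $X\in3^V=\{0,\pm1\}^V$, with support $\operatorname{supp}X$ and positive part $X^+=\{v\mid X(v)=1\}$. The characteristic vector of $S\subseteq V$ is $\chi_S$.

The signed set $X\sqcup Y$ is the coordinatewise sign of $X+Y$. The signed set $X\sqcap Y$ equals $X$ where $X$ and $Y$ agree and is zero elsewhere. We write $X\sqsubseteq Y$ if $X\sqcap Y=X$, and $X\sqsubset Y$ if moreover $X\ne Y$.

A *bisubmodular system* $(\mathcal F,f)$ has two parts. The family $\mathcal F\subseteq3^V$ is closed under $\sqcup$ and $\sqcap$, and contains $0$ and a signed set with support $V$. The function $f:\mathcal F\to\mathbf R$ satisfies $f(0)=0$ and
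$$f(X)+f(Y)\ge f(X\sqcup Y)+f(X\sqcap Y)\qquad(X,Y\in\mathcal F).\tag{2.1}$$
The associated polyhedron is
$$\mathrm P_*(f)=\{y\in\mathbf R^V\mid \langle y,X\rangle\le f(X)\text{ for all }X\in\mathcal F\}.$$
It is bounded exactly when $\mathcal F=3^V$ [1, Theorem 3.2]. For example, the polymatroid of a rank function $\rho$ is obtained from $f(X)=\rho(X^+)$ on $3^V$.

We assume that $\mathcal F$ is known, for instance because it is $3^V$ or is given by a signed poset. We count the calls to an oracle that returns $f(X)$ for $X\in\mathcal F$.

Fix the point $x\in\mathbf R^V$ to be tested. Its *slack function* is
$$g(X)=f(X)-\langle x,X\rangle\qquad(X\in\mathcal F).$$
Since $(X\sqcup Y)+(X\sqcap Y)=X+Y$, the function $g$ also satisfies (2.1). A member of $\mathcal F$ with zero slack is *tight*, and $\mathcal F(x)$ denotes the family of tight signed sets.

### 2.2. Extreme points and signed posets

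A *full chain* is a sequence $0=Z_0\sqsubset Z_1\sqsubset\dots\sqsubset Z_n$ in $\mathcal F$. A *root* is a vector $\pm\chi_i\pm\chi_j$ with $i\ne j$, or a *loop* $\pm2\chi_i$.

Identifying arcs with their boundaries, we regard a *signed poset* as a set $A$ of roots with the following properties. It contains no opposite pair, it contains every root that is a sum of two of its members, and it contains the average of any two of its loops at distinct elements. An *ideal* of $A$ is a signed set $X$ with $\langle\alpha,X\rangle\le0$ for all $\alpha\in A$. The *Hasse diagram* consists of the members of $A$ that are not nonnegative combinations of the other members.

We use the following known results.

**Theorem 2.1** ([1, Lemma 2.6, Theorems 2.3 and 3.3–3.5, Section 3.3]):

(a) *A point $x\in\mathbf R^V$ is an extreme point of $\mathrm P_*(f)$ if and only if some full chain consists of tight signed sets.*

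(b) *If $x\in\mathrm P_*(f)$, then $\mathcal F(x)$ is closed under $\sqcup$ and $\sqcap$.*

(c) *If $x$ is extreme, then $\mathcal F(x)$ is the family of ideals of exactly one signed poset $A(x)$. This poset generates the tangent cone at $x$, and its Hasse diagram gives the extreme rays of that cone.* □

For an extreme point $x$ we have
$$A(x)=\{\alpha\mid \alpha\text{ is a root and }\langle\alpha,X\rangle\le0\text{ for all }X\in\mathcal F(x)\}.\tag{2.2}$$
Indeed, the right-hand side has the two closure properties, and it has no opposite pair because a full chain spans $\mathbf R^V$. It contains $A(x)$, so its family of ideals is exactly $\mathcal F(x)$. Uniqueness now gives (2.2).

### 2.3. Marginal slacks

We call $\chi_v$ and $-\chi_v$ the *units at* $v$. A unit $e$ at $v$ is *available* at $Z\in\mathcal F$ if $v\notin\operatorname{supp}Z$ and $Z+e\in\mathcal F$. By closure under $\sqcup$, it remains available as $Z$ grows, until $v$ enters the support.

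A *bundle* at $Z$ is a sum $S$, possibly empty, of distinct available units of one sign. Closure under $\sqcup$ gives $Z+S\in\mathcal F$. We put
$$g(S\mid Z)=g(Z+S)-g(Z).$$

**Lemma 2.2:** *Let $x$ be extreme, and let $Z$ be tight with $\operatorname{supp}Z\ne V$. Then $g(e\mid Z)=0$ for some available unit $e$.*

(Proof) Take a tight full chain, and let $Y$ be its first member whose support is not contained in $\operatorname{supp}Z$. By Theorem 2.1(b), $(Z\sqcup Y)\sqcup Z$ is tight. It equals $Z$ on $\operatorname{supp}Z$ and $Y$ elsewhere, so it has the form $Z+e$. □

**Lemma 2.3:** *Let $S$ be a bundle at $Z$, and let $e$ be an available unit at an element $u$.*

(a) *If $S=S_1+S_2$ with disjoint supports, then $g(S\mid Z)\le g(S_1\mid Z)+g(S_2\mid Z)$.*

(b) *If $u\notin\operatorname{supp}S$ and $T\sqsubseteq S$, then*
$$0\le g(T\mid Z)-g(T\mid Z+e)\le g(S\mid Z)-g(S\mid Z+e).$$

(c) *If $u\in\operatorname{supp}S$, and $S'$ is $S$ with coordinate $u$ set to zero, then*
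$$g(S'\mid Z+e)\le g(S\mid Z)+|g(e\mid Z)|.$$

(Proof) For (a), apply (2.1) to $Z+S_1$ and $Z+S_2$. For the two inequalities in (b), apply it to the pairs $(Z+T,\,Z+e)$ and $(Z+S,\,Z+T+e)$.

In (c), if $S=S'+e$, then $g(S'\mid Z+e)=g(S\mid Z)-g(e\mid Z)$. Otherwise $S=S'-e$, so that $(Z+S)\sqcup(Z+e)=Z+S'$ and $(Z+S)\sqcap(Z+e)=Z$. Then (b) and (2.1) give
$$g(S'\mid Z+e)\le g(S'\mid Z)\le g(S\mid Z)+g(e\mid Z).\qquad\square$$

## 3. Recognition of Extreme Points

We let a signed set $Z$ grow by one unit at a time. The task is to notice when the marginal slack of another unit becomes zero, without evaluating all marginal slacks after every step.

### 3.1. Monitors

Fix a complete binary tree with $h=\lceil\log_2n\rceil+1$ levels, and label $n$ of its leaves by the elements of $V$. For a node $B$ we write $v\in B$ if the leaf $v$ lies in the subtree of $B$. The nodes of each level thus partition $V$, with empty parts allowed.

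A *monitor* has a sign $s\in\{\pm1\}$ and a *scale* $\tau>0$. It stores a bundle $M$ of sign $s$ at the current $Z$, and a number $r(B)$ for every node. When the monitor is opened, $M=0$ and all $r(B)$ are zero. Let $M_B$ be $M$ with the coordinates outside $B$ set to zero, and define
$$\gamma(B)=g(M_B\mid Z),\qquad \theta=\frac{\tau}{4h}.$$
Thus $\gamma(B)$ is a current value and $r(B)$ is a recorded one. Once $g(Z)$ is known, computing $\gamma(B)$ costs one evaluation.

A monitor processes two kinds of *events at* an element $u$.

- *Insertion.* An available unit $d=s\chi_u$, not in $M$ and with $g(d\mid Z)\le\tau$, is added to $M$.
- *Step.* An available unit $e$ at $u$, of either sign, is added to $Z$, and $M(u)$ is set to zero.

In both cases the monitor then calls the following procedure at the top node of the tree.

**Procedure Visit($B$)**

Compute $\gamma(B)$. If $u\in B$ or $r(B)-\gamma(B)>\theta$, then *refresh* $B$: put $r(B)\leftarrow\gamma(B)$ and visit the children of $B$, if any.

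(End)

A refresh is *forced* if $u\in B$, and *unforced* otherwise. Each event forces exactly the $h$ nodes on the path to $u$.

**Lemma 3.1:** *After each event has been processed, $\gamma(B)\le r(B)$ for all nodes $B$. Moreover, every unit $d=s\chi_v$ of $M$ satisfies*
$$r(v)-\tau/4\le g(d\mid Z)\le r(v).\tag{3.1}$$

(Proof) Consider an event at $u$. If $u\in B$, then $B$ is refreshed. If $u\notin B$, then $M_B$ is unchanged and $\gamma(B)$ does not increase, by Lemma 2.3(b). Induction gives $\gamma(B)\le r(B)$, and hence the upper bound in (3.1).

Let $B_1,\dots,B_h$ be the path from the top node to the leaf $v$. Number the events in order. Let $t_0$ be the current event, and let $t_i$ be the last event at which $B_i$ was refreshed. Every node other than the top one is visited exactly when its parent is refreshed. Therefore
$$t_0\ge t_1\ge\dots\ge t_h,$$
and $B_i$ was visited at event $t_{i-1}$. Also, $t_h$ is no earlier than the insertion of $d$.

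Suppose $t_i<t_{i-1}$. The visit at $t_{i-1}$ did not refresh $B_i$, so $\gamma(B_i)$ decreased by at most $\theta$ from event $t_i$ to event $t_{i-1}$. No event in $(t_i,t_{i-1}]$ was at an element of $B_i$, since such an event forces a refresh. Hence $M_{B_i}$ was constant during this period and contained $d$. Summing Lemma 2.3(b) over the steps of the period, we see that $g(d\mid Z)$ also decreased by at most $\theta$.

At event $t_h$ we had $g(d\mid Z)=r(v)$. The total decrease since then is at most $h\theta=\tau/4$. □

**Lemma 3.2:** *Suppose that the steps processed by a monitor satisfy $\sum|g(e\mid Z)|\le9n\tau$, where each term is taken just before its step. Suppose also that $g(M\mid Z)\ge-5n\tau$ after each event. Then the monitor makes $O(n\log^2n)$ evaluations in total.*

(Proof) An element leaves $\operatorname{supp}M$ only when it enters $\operatorname{supp}Z$. So there are at most $n$ insertions, at most $n$ steps, and at most $2nh$ forced refreshes.

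Consider $\Phi=\sum_Br(B)$, which is initially zero. By Lemma 2.3, an insertion raises any $\gamma(B)$ by at most $\tau$, and a step raises it by at most $|g(e\mid Z)|$. Since $\gamma(B)\le r(B)$ before the event, the same bounds apply to the increase of $r(B)$ in a forced refresh. All forced refreshes together therefore raise $\Phi$ by at most
$$h(n\tau+9n\tau)=10nh\tau.$$
Each unforced refresh lowers $\Phi$ by more than $\theta$.

On the other hand, for any level $\mathcal B$ of the tree, Lemmas 3.1 and 2.3(a) give
$$\sum_{B\in\mathcal B}r(B)\ge\sum_{B\in\mathcal B}g(M_B\mid Z)\ge g(M\mid Z)\ge-5n\tau$$
after each event. Thus $\Phi\ge-5nh\tau$, and the number of unforced refreshes is at most
$$15nh\tau/\theta=60nh^2.$$
There is one visit to the top node per event, and at most two further visits per refresh. □

### 3.2. The recognition algorithm

The algorithm has a tolerance $\eta\ge0$. Exact recognition is the case $\eta=0$, and positive $\eta$ is used in Section 3.3.

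To *file* an available unit $d$ whose current value $a=g(d\mid Z)$ has been computed, do the following.

- If $a\le4\eta$, declare $d$ *ready*.
- Otherwise let $\tau=2^j$, with $j$ an integer, satisfy $\tau/2<a\le\tau$. Insert $d$ into the monitor with the sign of $d$ and scale $\tau$, opening that monitor if necessary, and *assign* $d$ to it.

Filing cancels any earlier assignment of $d$. It does not remove $d$ from the bundles of earlier monitors.

**Algorithm I**

Whenever an evaluation gives $g(X)<-n\eta$, stop with failure.

**Step 1:** Put $Z\leftarrow0$ and $Z_0\leftarrow0$.

**Step 2:** For $i=1,\dots,n$ do (2-1)–(2-3).

(2-1) Compute $g(d\mid Z)$ for all available units $d$ that have never been filed. Then file them.

(2-2) While some unit $d=s\chi_v$ is assigned to a monitor of scale $\tau$ in which $r(v)\le\tau/2$, compute $g(d\mid Z)$ and file $d$ again.

(2-3) If no available unit is ready, stop with failure. Otherwise choose a ready available unit $e$, put $Z\leftarrow Z+e$ and $Z_i\leftarrow Z$, and compute $g(Z)$. Cancel any assignment of $-e$, and process the step in every open monitor.

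**Step 3:** Return $Z_0,\dots,Z_n$.

(End)

A unit filed in (2-2) has $g(d\mid Z)\le\tau/2$ by (3.1). It therefore becomes ready or moves to a strictly smaller scale, and no unit is inserted twice into the same monitor. In its new monitor, its recorded value exceeds half the scale as long as $Z$ is unchanged. Hence the loop in (2-2) terminates.

**Lemma 3.3:** *Algorithm I has the following properties.*

(a) *At the start of* (2-3), *every available unit $d$ with $g(d\mid Z)\le\eta$ is ready.*

(b) *As long as the algorithm has not failed, the steps made so far satisfy $\sum_i|g(Z_i)-g(Z_{i-1})|\le9n\eta$.*

(c) *If $k$ monitors are opened, the algorithm makes $O(n+kn\log^2n)$ evaluations.*

(Proof) (a) An available unit $d=s\chi_v$ that is not ready is assigned to a monitor of scale $\tau>4\eta$. After (2-2), that monitor has $r(v)>\tau/2$. By (3.1), $g(d\mid Z)>\tau/4>\eta$.

(b) By Lemma 2.3(b), a ready unit keeps a marginal slack of at most $4\eta$ while it is available. The positive increments $g(Z_i)-g(Z_{i-1})$ therefore sum to at most $4n\eta$. All increments together sum to $g(Z)\ge-n\eta$, so the negative ones have total absolute value at most $5n\eta$.

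(c) Every monitor has $\tau>\eta$, so (b) gives the first hypothesis of Lemma 3.2. In every completed event, $g(Z+M)$ was evaluated at the top node and found to be at least $-n\eta$. Since $g(Z)\le4n\eta$, we have $g(M\mid Z)\ge-5n\tau$, which is the second hypothesis. The completed events thus cost $O(kn\log^2n)$ evaluations.

At most one event is interrupted by failure, and it visits $O(n)$ nodes. Outside the monitors there is one evaluation per step and one per filing. There are at most $2n$ first filings, and each later filing cancels the assignment made at one of at most $kn$ insertions. □

Let $L$ be the number of integers $j$ for which $g$ takes a value in $(2^{j-1},2^j]$, and put $L=1$ if there is none. For example, if all positive slacks lie in $[\delta,\Delta]$ with $\delta>0$, then $L\le2+\log_2(\Delta/\delta)$. The algorithm need not know $L$.

We can now prove the main theorem.

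**Theorem 3.4:** *Let $(\mathcal F,f)$ be a real-valued bisubmodular system with $\mathcal F$ known, and let $x\in\mathbf R^V$. A deterministic algorithm decides whether $x$ is an extreme point of $\mathrm P_*(f)$, and if so finds a tight full chain, with*
$$O(\min\{n^2,\ nL\log^2n\})$$
*evaluations of $f$.*

(Proof) Run Algorithm I with $\eta=0$. By Lemma 3.3(b), $Z$ is tight as long as the algorithm has not failed. If a chain is returned, then $x$ is extreme by Theorem 2.1(a).

Conversely, let $x$ be extreme. Then $g\ge0$, so no evaluation causes failure. By Lemmas 2.2 and 3.3(a), there is a ready available unit at every execution of (2-3). Hence a chain is returned.

Since $g(Z)=0$, every filed value $g(d\mid Z)$ is itself a value of $g$. So at most $2L$ monitors are opened, and Lemma 3.3(c) gives $O(nL\log^2n)$ evaluations. To obtain the minimum of the two bounds, abandon the run after $n^2$ evaluations and use the algorithm of [1]. □

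When $\mathcal F=3^V$, the largest width of $\mathrm P_*(f)$ in a coordinate direction is
$$W=\max_{v\in V}\{f(\chi_v)+f(-\chi_v)\}.$$

**Corollary 3.5:** *If $\mathcal F=3^V$ and $f$ is integer-valued, then $O(n\log^2n\,\log(W+2))$ evaluations suffice in Theorem 3.4.*

(Proof) By Theorem 2.1(a), all extreme points are integral, so we may assume that $x$ is integral. The first execution of (2-1) computes all $2n$ values $g(\pm\chi_v)$ before filing any unit, and it fails if one is negative. Otherwise each is at most $W$, because $g(\chi_v)+g(-\chi_v)\le W$.

Marginal slacks of units never increase. Hence every positive filed value is an integer in $[1,W]$, and $O(\log(W+2))$ monitors are opened. Now apply Lemma 3.3(c). □

In Corollary 3.5 the number of arithmetic operations has the same order, if an oracle call counts as one operation and its argument is passed by reference to $Z$, $M$ and $B$. Indeed, $\langle x,M_B\rangle$ can be stored at $B$ and changes only in forced refreshes. The scales of a unit are found by repeated halving, and the units needed in (2-2) are queued when their leaves are refreshed.

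### 3.3. Approximate recognition for base polytopes

For submodular functions, a positive tolerance lets us ignore all small scales. Let $\rho:2^V\to\mathbf R$ be submodular with $\rho(\emptyset)=0$. Put $\mathcal F=\{0,1\}^V$ and $f(\chi_S)=\rho(S)$. The extreme points of $\mathrm P_*(f)$ are then the extreme bases of $\rho$. The largest coordinate width of the base polytope is
$$W_\rho=\max_{v\in V}\{\rho(\{v\})+\rho(V-\{v\})-\rho(V)\}.$$

**Theorem 3.6:** *Let $x\in\mathbf R^V$ and $\eta>0$. With $O(n\log^2n\,\log(2+W_\rho/\eta))$ evaluations of $\rho$, a deterministic algorithm either finds an extreme base $y$ with $\|y-x\|_1\le9n\eta$, or correctly reports that no extreme base $y$ satisfies $\|y-x\|_\infty\le\eta$.*

(Proof) Compute $W_\rho$ with $O(n)$ evaluations. Every base $y$ satisfies
$$y(v)\ge\rho(V)-\rho(V-\{v\})\ge\rho(\{v\})-W_\rho.$$
So we may give the negative answer if $g(\chi_v)>W_\rho+\eta$ for some $v$.

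Otherwise run Algorithm I. Every value with which a unit is inserted lies in $(4\eta,\,W_\rho+\eta]$. Thus $O(\log(2+W_\rho/\eta))$ monitors are opened, and Lemma 3.3(c) gives the stated cost.

Suppose a chain is returned, with $Z_i-Z_{i-1}=\chi_{v_i}$. The extreme base $y$ for which this chain is tight satisfies
$$y(v_i)-x(v_i)=g(Z_i)-g(Z_{i-1}).$$
Lemma 3.3(b) gives $\|y-x\|_1\le9n\eta$.

It remains to show that the algorithm cannot fail if some extreme base $y$ has $\|y-x\|_\infty\le\eta$. For all $X\in\mathcal F$ we then have $g(X)\ge\langle y-x,X\rangle\ge-n\eta$, so no evaluation causes failure. Let $Y_0,\dots,Y_n$ be a full chain tight for $y$. At (2-3), take the first $j$ with $Y_j\not\sqsubseteq Z$, and write $Y_j=Y_{j-1}+\chi_v$. By submodularity,
$$g(\chi_v\mid Z)\le g(\chi_v\mid Y_{j-1})=y(v)-x(v)\le\eta.$$
Hence $\chi_v$ is ready, by Lemma 3.3(a). □

The last argument uses the fact that $Z$ and $Y_j$ have no conflicting signs. We do not claim Theorem 3.6 for general bisubmodular polyhedra.

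### 3.4. The signed poset of an extreme point

We return to an arbitrary real-valued system $(\mathcal F,f)$. Let $x$ be extreme, and suppose that a tight full chain is known. Let $m$ be the size of the Hasse diagram of $A(x)$. By Theorem 2.1(c), $m$ is the number of edges, bounded or not, incident to $x$. We replace the linear scans of [1] and [4] by binary searches, much as is done for matroid exchanges in [5], and charge the searches to arcs of the Hasse diagram.

After renumbering and reflecting coordinates, we may assume that the chain is $\chi_{[0]},\chi_{[1]},\dots,\chi_{[n]}$. By (2.2), every root in $A(x)$ is then either of the *first kind*, $\chi_j-\chi_i$ with $i<j$, or of the *second kind*, $-\chi_i-\chi_j$ with $i=j$ allowed. Define
$$i\prec j\iff\chi_j-\chi_i\in A(x),\qquad R(i)=\{j\mid-\chi_i-\chi_j\in A(x)\},\qquad N=\{i\mid i\in R(i)\}.$$
Write ${\uparrow}i=\{k\mid k\succeq i\}$ and ${\downarrow}i=\{k\mid k\preceq i\}$.

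The closure properties of $A(x)$ give the following facts.

- The relation $\prec$ is a strict partial order contained in $<$.
- Each $R(i)$ is a down-set, and $R(k)\subseteq R(i)$ whenever $i\preceq k$.
- The set $N$ is a down-set, and $N\subseteq R(i)$ for all $i\in N$.

For disjoint $D,U\subseteq V$, the ideal inequalities of Theorem 2.1(c) say that $\chi_D-\chi_U$ is tight if and only if
$$D\text{ is a down-set},\quad U\text{ is an up-set},\quad R(k)\subseteq D\text{ for all }k\in U.\tag{3.2}$$

The following procedure determines an unknown down-set $R$. It is given down-sets $K$ and $E$ with $K\subseteq R\subseteq E$, and the order on $E$. It is also given a test that decides whether $R\subseteq D$ for any down-set $D\subseteq E$.

**Procedure Find($E,K$)**

By binary search, find the least $p\in\{0,\dots,n\}$ with $R\subseteq K\cup(E\cap[p])$. If $p=0$, return $K$. Otherwise *report* $p$, put $K\leftarrow K\cup{\downarrow}p$, and repeat.

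(End)

All tested sets are down-sets, and $K\subseteq R$ is preserved, so the procedure returns $R$. A reported $p$ is the largest number in $R-K$. It is also $\prec$-maximal in $R$: an element of $R$ above $p$ would belong to the down-set $K$, and then so would $p$. A call that reports $q$ elements makes $O((q+1)\log n)$ tests.

**Algorithm II**

**Step 1:** For $j=1,\dots,n$, compute $\{i\mid i\prec j\}$ by Find($[j-1],\emptyset$). The test for $D$ is whether $\chi_D+\chi_j$ is tight.

**Step 2:** Compute $N$ as the set of all $i$ for which $\chi_{V-{\uparrow}i}-\chi_{{\uparrow}i}$ is not tight.

**Step 3:** For $i=n,\dots,1$ with $i\notin N$, compute $R(i)$ by Find($V-{\uparrow}i,\ \bigcup_{k\succ i}R(k)$). The test for $D$ is whether $\chi_D-\chi_{{\uparrow}i}$ is tight.

(End)

**Theorem 3.7:** *Let $(\mathcal F,f)$ be a real-valued bisubmodular system with $\mathcal F$ known. Given an extreme point $x$ and a tight full chain, Algorithm II determines $A(x)$ with $O((n+m)\log n)$ evaluations.*

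(Proof) The test in Step 1 is valid by (3.2), and the order on $[j-1]$ is known when $j$ is treated.

For a down-set $D\subseteq V-{\uparrow}i$, condition (3.2) shows that $\chi_D-\chi_{{\uparrow}i}$ is tight exactly when $R(i)\subseteq D$. Since $R(i)$ is a down-set, it avoids ${\uparrow}i$ exactly when $i\notin N$. This justifies Step 2 and the test in Step 3. If $i\notin N$ and $k\succ i$, then $k\notin N$ and $k>i$, so $R(k)$ is known when it is needed.

The algorithm thus finds all roots of the first kind, and all roots of the second kind with an end outside $N$. All roots of the second kind with both ends in $N$ belong to $A(x)$. Hence $A(x)$ is determined.

To bound the cost, we show that every report gives a member of the Hasse diagram.

Let $p$ be reported for $j$ in Step 1, so that $j$ covers $p$. Suppose $\chi_j-\chi_p$ is a nonnegative combination of other members of $A(x)$. Its coordinate sum is zero, so only roots of the first kind occur. The coefficients form a unit flow from $p$ to $j$ in the digraph of $\prec$ that avoids the arc $(p,j)$. There is then a path of length at least two from $p$ to $j$, a contradiction.

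Next let $p$ be reported for $i$ in Step 3. Then $p\notin{\uparrow}i$, the element $p$ is maximal in $R(i)$, and $p\notin R(k)$ for all $k\succ i$. Write $\alpha=-\chi_i-\chi_p$ as a combination of members of $A(x)$ with positive coefficients. Comparing coordinate sums shows that the roots of the second kind have total coefficient one.

Roots of the first kind have nonpositive sum on every down-set and nonnegative sum on every up-set. We use this twice.

- On the down-set $V-({\uparrow}i\cup{\uparrow}p)$ the sum of $\alpha$ is zero. So every root of the second kind that occurs has both ends in ${\uparrow}i\cup{\uparrow}p$.
- On the up-set ${\uparrow}i$ the sum of $\alpha$ is $-1$. No root of the second kind in $A(x)$ has both ends there, since $i\notin N$. So each one that occurs has exactly one end there.

Each such root is therefore $-\chi_k-\chi_l$ with $k\succeq i$ and $l\succeq p$. Then $p\in R(k)$, which forces $k=i$. Maximality of $p$ in $R(i)$ forces $l=p$. Thus $\alpha$ itself occurs in every such combination, and it belongs to the Hasse diagram.

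Each root is reported at most twice, so there are at most $2m$ reports. There are at most $2n$ calls of Find and $n$ tests in Step 2. Each test costs at most one evaluation. □

Combining this with Corollary 3.5, we obtain the following.

**Corollary 3.8:** *Let $\mathcal F=3^V$ and let $f$ be integer-valued. Deciding whether $x$ is extreme, and constructing its signed poset if it is, takes*
$$O(\min\{n^2,\ n\log^2n\,\log(W+2)+m\log n\})$$
*evaluations, where $m=0$ if $x$ is not extreme.*

(Proof) Apply Corollary 3.5 and Theorem 3.7, and switch to the algorithm of [1] if the number of evaluations reaches $n^2$. □

### 3.5. Lower bounds

Neither the term linear in $n$ nor the term linear in $m$ can be avoided. The proofs use the familiar method of altering a few oracle values (compare [10]).

Suppose that two inputs require different answers, and that a randomized algorithm errs with probability at most $1/3$ on each. With the same random choices, the two runs coincide until the algorithm queries an argument at which the functions differ. On either input, such a query must therefore occur with probability at least $1/3$.

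**Theorem 3.9:** *Consider randomized algorithms with error probability at most $1/3$, for integer-valued bisubmodular functions on $3^V$.*

(a) *Recognizing extreme points requires at least $n/3$ expected evaluations on some input, even if $W\le2n+1$ and $x\in\mathrm P_*(f)$ are promised.*

(b) *Let $p,q\ge1$ and $p+q\le n$. Constructing the signed poset requires at least $pq/3$ expected evaluations on some input with $W=1$ and $pq\le m\le2pq$, even if a tight full chain is given.*

(Proof) (a) Put
$$\varphi(k)=k(2n+1-k)/2,\qquad f_0(X)=\varphi(|\operatorname{supp}X|),\qquad x=(n,n-1,\dots,1).$$
Suppose that $X$ and $Y$ have opposite nonzero signs in $c$ coordinates, that $a$ elements lie only in the support of $X$, and that $b$ lie only in the support of $Y$. On $\{0,\dots,n\}$, the function $\varphi$ has first differences at least $1$ and second differences $-1$. Hence, for $f_0$, the left side of (2.1) exceeds the right side by at least $ab+2c$.

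For $k\in[n]$, let $f_k$ be $f_0$ with its value at $\chi_{[k]}$ raised by one. We check that $f_k$ is bisubmodular. If $ab+2c=0$, then $X$ and $Y$ are comparable and (2.1) is an identity. Otherwise the right side of (2.1) rises by at most one, unless $X\sqcup Y=X\sqcap Y$. In that case it rises by at most two, and $c\ge1$. So (2.1) still holds.

The point $x$ belongs to all these polyhedra, and all of them have $W\le2n+1$. The tight sets for $f_0$ are exactly $\chi_{[0]},\dots,\chi_{[n]}$. By Theorem 2.1(a), $x$ is extreme for $f_0$ and for no $f_k$ with $k\ge1$. On input $f_0$, each of the $n$ arguments $\chi_{[k]}$ must therefore be queried with probability at least $1/3$.

(b) Let $I=[p]$ and $J=[p+q]-I$. Put
$$\rho(S)=\min\{|S\cap(I\cup J)|,\ p\},\qquad f(X)=\rho(X^+),\qquad x=\chi_I.$$
The tangent cone at $x$ consists of the vectors that are nonpositive on $I$, nonnegative on $J$, zero elsewhere, and have nonpositive sum. Its extreme rays are given by $-\chi_a$ and $\chi_b-\chi_a$ for $a\in I$ and $b\in J$. Hence $m=pq+p$, and $W=1$.

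For $a\in I$ and $b\in J$, put $C=(I-\{a\})\cup\{b\}$. Let $\rho_{ab}$ be $\rho$ lowered by one on the sets $S$ with $S\cap(I\cup J)=C$. This function is monotone. It is also submodular, because every $T\subseteq I\cup J$ incomparable with $C$ satisfies
$$\rho(C)+\rho(T)-\rho(C\cup T)-\rho(C\cap T)=\min\{|T|,p\}-|C\cap T|\ge1.$$

The chain $\chi_{[0]},\dots,\chi_{[n]}$ is tight for both $\rho$ and $\rho_{ab}$. For $\rho_{ab}$ the set $\chi_C$ is tight as well, so by (2.2) the root $\chi_b-\chi_a$ no longer belongs to the signed poset. The sets of altered arguments are disjoint for distinct pairs $(a,b)$. On input $f$, each of these $pq$ sets must be queried with probability at least $1/3$. □
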